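# Ordering Cones and the Existence of Vector Equilibria under Separate Semicontinuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n\ge2$ players choose from compact sets and evaluate a common vector outcome by proper convex cones with nonempty interior. The outcome is cone-upper semicontinuous and cone-subconcavelike in each variable separately. We determine the cones for which every such game has a weak equilibrium: there must be two players, and their dual cones must contain opposite nonzero functionals. For bounded outcomes, approximate weak equilibria always exist exactly when some nonzero functional lies in all the dual cones, except possibly one, which then contains its negative. Both conditions are already necessary for bilinear games on weakly compact convex sets.

The proof rests on a result about closed bounded convex subsets $P,Q$ of Hilbert spaces. Every function whose gradient is Lipschitz on bounded sets has approximate stationary saddle points in $P\times Q$ if and only if $P$ or $Q$ is norm compact.

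## 1. Introduction

Let $X_1,\dots,X_n$ ($n\ge2$) be nonempty compact spaces with product $X$, let $Z$ be a real topological vector space, and let $f:X\to Z$. Player $i$ chooses $x_i$ and compares outcomes by a convex cone $C_i\ne Z$ with $\operatorname{int}C_i\neq\emptyset$. Fix $c_i\in\operatorname{int}C_i$. For $\varepsilon\ge0$ we consider the problem

$$(\mathrm{WEP})_\varepsilon\qquad\text{find }\bar x\in X\text{ such that }f(x_i,\bar x_{-i})-f(\bar x)\notin\varepsilon c_i+\operatorname{int}C_i\ \text{ for all }i\text{ and }x_i\in X_i .$$

Its solutions are called *weak $\varepsilon$-equilibria*, or *weak equilibria* if $\varepsilon=0$.

For $n=2$ and $C_1=-C_2=C$, weak equilibria are the weak $C$-saddle points (see [15, 18]). Capătă and Kassay [4, Theorem 4.3] proved that these exist under semicontinuity and generalized convexity assumptions on each variable separately. As in Fan's minimax theorem [6], no joint continuity is needed. This matters in infinite dimensions, where compactness comes from weak topologies and even the inner product is only separately continuous. Their proof applies a single functional on behalf of both players. The aim of this paper is to find all families of cones for which the conclusion holds, by any method.

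There are three cases (Theorems 2.4 and 2.5).

- For two players with opposite multipliers, weak equilibria always exist.
- In the other cases where the multipliers can be chosen to form one team with at most one adversary, weak equilibria may fail to exist, but every bounded game has weak $\varepsilon$-equilibria for all $\varepsilon>0$.
- In all remaining cases even approximate weak equilibria may fail to exist. This includes zero-sum games between two teams of two players.

For jointly continuous concave games the cones play no role, by the theorem of Nikaidô and Isoda [14]; see [7] for extensions to generalized convexity. Some failures for unrelated payoffs are known. Joó's example [10] exploits the absence of linear structure, and Bayesian games provide separately continuous affine examples [8, 16]. We therefore claim no novelty for failure with unrelated payoffs. To our knowledge the classification, the failure for two teams, and the theorem behind it (Theorem 3.1) are new. The last is a saddle point counterpart of the theorem of Lin and Sternfeld [12] on Lipschitz maps without approximate fixed points. Its proof uses a device from the finite-dimensional hardness theorem of Bernasconi and Castiglioni [3].

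Section 2 states the classification and proves the existence assertions. Section 3 treats stationary saddle points, and Section 4 proves necessity. Section 5 gives applications to cone-saddle points.

## 2. Sufficient Conditions for Weak Equilibria

We write $C^*$ for the dual cone of $C$ in $Z^*$. A nonzero element of $C^*$ is positive on $\operatorname{int}C$. Following [4], $f$ is *$C$-usc in $x_i$* if, for all $x\in X$ and $l\in\operatorname{int}C$, we have $f(a,x_{-i})\in f(x)+l-\operatorname{int}C$ for $a$ near $x_i$. It is *$C$-subconcavelike in $x_i$* if, for all $l\in\operatorname{int}C$, $\lambda\in(0,1)$ and $a,a'\in X_i$, there is $a''\in X_i$ with

$$f(a'',x_{-i})-\lambda f(a,x_{-i})-(1-\lambda)f(a',x_{-i})+l\in C\quad\text{for all }x_{-i}.$$

For real functions we say *subconcavelike* if $C=\mathbb R_+$ and *subconvexlike* if $C=-\mathbb R_+$.

**Definition 2.1.** The game $f$ is called:

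(i) *admissible* if it is $C_i$-usc and $C_i$-subconcavelike in $x_i$ for every $i$;

(ii) *bounded* if $u\circ f$ is bounded for every $u\in Z^*$;

(iii) *bilinear* if each $X_i$ is a weakly compact convex subset of a separable Hilbert space, with the weak topology, and $f$ is a finite sum of terms $b(x_i,x_j)z$, where $i\ne j$, $b$ is a bounded bilinear form and $z\in Z$.

A bilinear game is affine and continuous in each variable. It is bounded and admissible for every choice of cones.

We use the following existence result.

**Lemma 2.2** ([4, Corollary 2.10]). *Let $A$ be compact and $B$ nonempty. Let $\varphi:A\times B\to\mathbb R$ be usc and subconcavelike in its first variable and subconvexlike in its second. If $\sup_a\varphi(a,b)\ge0$ for every $b$, then some $\bar a$ satisfies $\varphi(\bar a,b)\ge0$ for all $b$.*

Put $\Delta_i=\{u\in C_i^*:u(c_i)=1\}$ and $\Delta=\prod_i\Delta_i$. Each $\Delta_i$ is nonempty by separation. It is weak\* compact by the Banach–Alaoglu theorem, since $|u|\le1$ on the neighborhood $(c_i-C_i)\cap(C_i-c_i)$ of $0$. An *$\varepsilon$-Nash equilibrium* of a scalar game is a profile at which no player can gain more than $\varepsilon$ by deviating. The next observation goes back to Shapley [15].

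**Lemma 2.3.** *If $u\in\Delta$, every $\varepsilon$-Nash equilibrium for the payoffs $(u_i\circ f)_i$ is a weak $\varepsilon$-equilibrium. In a bilinear game, every weak $\varepsilon$-equilibrium arises in this way from some $u\in\Delta$.*

*Proof.* The first assertion holds because $u_i>\varepsilon$ on $\varepsilon c_i+\operatorname{int}C_i$. For the second, the set $f(X_i,\bar x_{-i})-f(\bar x)-\varepsilon c_i$ is convex and misses $\operatorname{int}C_i$. By Eidelheit's separation theorem, some $u_i\in\Delta_i$ is nonpositive on it. ∎

Our main results are the following two theorems.

**Theorem 2.4.** *For given $Z$ and $C_1,\dots,C_n$, the following are equivalent:*

*(a) every admissible game has a weak equilibrium;*

*(b) every bilinear game has a weak equilibrium;*

*(c) $n=2$ and $C_1^*\cap(-C_2^*)\ne\{0\}$.*

**Theorem 2.5.** *For given $Z$ and $C_1,\dots,C_n$, the following are equivalent:*

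*(a) every bounded admissible game has a weak $\varepsilon$-equilibrium for every $\varepsilon>0$;*

*(b) every bilinear game has a weak $\varepsilon$-equilibrium for every $\varepsilon>0$;*

*(c) there are $u\in Z^*\setminus\{0\}$ and an index $k$ such that $u\in C_i^*$ for all $i\ne k$ and $u\in C_k^*\cup(-C_k^*)$.*

In both theorems (a) clearly implies (b). We prove (c)⇒(a) now and (b)⇒(c) in Section 4.

*Proof of Theorem 2.4, (c)⇒(a).* Take a nonzero $u\in C_1^*\cap(-C_2^*)$ and put $g=u\circ f$. As in [4], Lemma 2.2 applies to $\varphi(a,b)=g(a_1,b_2)-g(b_1,a_2)$ on $X\times X$, because $\varphi(b,b)=0$. It gives a saddle point of $g$, which is a weak equilibrium by Lemma 2.3. ∎

The next proof adapts the team-maxmin idea of von Stengel and Koller [17]; see also [1].

*Proof of Theorem 2.5, (c)⇒(a).* Put $g=u\circ f$. By Lemma 2.3 it suffices to find approximate Nash equilibria for the corresponding payoffs $\pm g$. If $u\in C_k^*$, approximate maximizers of $g$ will do.

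Otherwise let $k=n$, and write $r=n-1$, $x=(x_1,\dots,x_r)$ and $y=x_n$. Then $g$ is subconcavelike in each of $x_1,\dots,x_r$, and is lsc and subconvexlike in $y$. Put $V=\sup_x\min_yg(x,y)$. Fix $0<\tau<1/r$, choose $\bar x$ with $\min_yg(\bar x,y)\ge V-\tau^2$, and define

$$\Phi(x,y)=(1-r\tau)\,g(\bar x,y)+\tau\sum_{i=1}^r g(x_i,\bar x_{-i},y).$$

Given $x$, let $\xi_1,\dots,\xi_r$ be independent, with $\xi_i=x_i$ with probability $\tau$ and $\xi_i=\bar x_i$ otherwise. Using subconcavelikeness once in each variable, we find $x^\tau$ such that

$$g(x^\tau,y)\ge\mathbb E\,g(\xi,y)-r\tau^2\quad\text{for all }y.$$

The probability that no coordinate is switched is at least $1-r\tau$. The probability that only coordinate $i$ is switched is at least $\tau-r\tau^2$. Hence $|\mathbb Eg(\xi,y)-\Phi(x,y)|\le2r^2\tau^2\sup|g|$. With $c=r+2r^2\sup|g|$, it follows that $\min_y\Phi(x,y)\le V+c\tau^2$ for every $x$.

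The function $\Phi$ is lsc and subconvexlike in $y$. It is subconcavelike in the whole variable $x$, because each summand involves at most one $x_i$. Lemma 2.2, applied to $\varphi(y,x)=V+c\tau^2-\Phi(x,y)$, gives $\bar y$ such that

$$\Phi(x,\bar y)\le V+c\tau^2\le\min_yg(\bar x,y)+(c+1)\tau^2\quad\text{for all }x.$$

Taking $x=\bar x$ shows that player $n$ can gain at most $(c+1)\tau^2$. Taking $x=(x_i,\bar x_{-i})$ gives $g(x_i,\bar x_{-i},\bar y)-g(\bar x,\bar y)\le(c+1)\tau$. Since $\tau$ can be arbitrarily small, the assertion follows. ∎

## 3. Approximate Stationary Saddle Points

A map between real Hilbert spaces will be called *smooth* if it has a Fréchet derivative that is Lipschitz on bounded sets. Let $P\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed bounded convex subsets of nonzero Hilbert spaces. The *gap* of a smooth function $g:H_1\times H_2\to\mathbb R$ at $(p,q)\in P\times Q$ is

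$$\gamma_g(p,q)=\sup_{p'\in P}\langle\nabla_pg(p,q),p'-p\rangle+\sup_{q'\in Q}\langle\nabla_qg(p,q),q-q'\rangle .$$

Both terms are nonnegative. They vanish exactly when the first order conditions for a maximum in $p$ and a minimum in $q$ hold. If $P$ and $Q$ are products, the gap is the sum of the contributions of the factors.

**Theorem 3.1.** *We have $\inf_{P\times Q}\gamma_g=0$ for every smooth $g$ if and only if $P$ or $Q$ is norm compact.*

We first construct one function whose gap is bounded away from zero. Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, and put

$$K=\Big\{z\in\ell^2:z_j\ge0,\ \sum_jz_j\le1\Big\},\qquad\delta=\frac1{50}.$$

Let $I_0=\{0\}$, $I_1=\{1,3,5,\dots\}$ and $I_2=\{2,4,6,\dots\}$. The next lemma gives an explicit map of the kind found in [12], with an additional property that we need. It is built on a tube around a path, as in [9].

**Lemma 3.2.** *There are $72$-Lipschitz functions $T_j:K\to[0,1]$, $j\ge0$, with sum $1$, such that for each $z\in K$ the set $\Lambda(z)=\{j:T_j(z)>0\}$ satisfies:*

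*(i) $\Lambda(z)$ has at most one element in each of $I_0,I_1,I_2$;*

*(ii) $\|v-z\|\ge\delta$ for every $v\in\operatorname{co}\{e_j:j\in\Lambda(z)\}$.*

*Proof.* Put $m_j(z)=z_j+z_{j+1}$, $m=\max_jm_j$ and $\rho=\min\{1,(12m-9)_+\}$. Thus $\rho$ is $24$-Lipschitz, $\rho=0$ when $m\le3/4$, and $\rho=1$ when $m\ge5/6$. Where $\rho(z)>0$, define

$$\theta(z)=\max\{\,j+2-24(1-m_j(z)):\ m_j(z)>1/2\,\}.$$

Any two indices occurring in this maximum differ by at most one. Set

$$T_j=\rho\,(1-|\theta-j|)_+\quad(j\ge1),\qquad T_0=1-\rho\min\{1,\theta_+\},$$

the products being zero where $\rho=0$. These functions sum to $1$, and (i) holds.

Suppose that $\rho(z),\rho(z')>0$ and $\|z-z'\|<1/12$. An index $j$ attaining $\theta(z)$ satisfies $m_j(z)\ge m(z)-1/24>2/3$, so $m_j(z')>1/2$. By symmetry, $|\theta(z)-\theta(z')|\le48\|z-z'\|$. Hence $|T_j(z)-T_j(z')|\le72\|z-z'\|$ for all $j$. This estimate is immediate if $\rho$ vanishes at one of the points, and it extends to all pairs by convexity of $K$.

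Suppose that (ii) fails for some $v$. Then $|m_j(v)-m_j(z)|<1/25$ for all $j$.

If $\rho(z)=1$, put $j=\lfloor\theta(z)_+\rfloor$. Then $\Lambda(z)\subseteq\{j,j+1\}$, so $m_j(v)=1$ and $m_j(z)>24/25$. This gives $\theta(z)>j+1$, a contradiction.

If $\rho(z)<1$, then $m(z)<5/6$, so $v\ne e_0$. Hence $\Lambda(z)$ contains a positive index, which forces $m(z)>3/4$ and $\theta(z)>0$. Let $j$ attain $m(z)$. Then $\theta(z)<(j+1)+2-4=j-1$, so all elements of $\Lambda(z)$ are smaller than $j$. Thus $m_j(v)=0$, contradicting $m_j(z)>3/4$. ∎

**Lemma 3.3.** *There are smooth functions $W_k,t_k:\ell^2\to\mathbb R$ $(k=0,1,2)$ and a smooth map $S:\ell^2\to\ell^2$ such that, for $z\in K$:*

*(i) $0\le W_k(z)\le1$, $\max_kW_k(z)=1$ and $|t_k(z)|\le1$;*

*(ii) if $W_k(z)>0$, then $\nabla t_k(z)=e_j-z$ for some $j\in\Lambda(z)$;*

*(iii) $S(z)\in K$ and $\|S(z)-z\|\ge\delta$.*

*Proof.* Extend the $T_j$ to $\ell^2$ by composing with the metric projection onto $K$. By the Lasry–Lions regularization [11], a bounded $L$-Lipschitz function on a Hilbert space is uniformly within $\eta$ of an $L$-Lipschitz function whose gradient has a Lipschitz constant depending only on $L$ and $\eta$. Choose such functions $a_j$ with $|a_j-T_j|\le1/30$.

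Take $C^\infty$ functions $\chi,\omega:\mathbb R\to[0,1]$ such that $\chi=0$ below $0.1$, $\chi=1$ above $0.15$, $\omega=0$ below $0.2$, and $\omega=1$ above $0.3$. Put $w_j=\omega\circ a_j$ and

$$W_k=\sum_{j\in I_k}w_j,\qquad t_k(z)=\sum_{j\in I_k}\chi(a_j(z))\,z_j-\tfrac12\|z\|^2,\qquad S=\frac{\sum_jw_je_j}{\sum_jw_j}.$$

At every point some $T_j$ is at least $1/3$, and then $w_j=1$. If $T_j(z)=0$, then $a_j<0.1$ on the ball of radius $1/1440$ about $z$. Hence on that ball at most one index from each $I_k$ contributes to the sums. The bounds on the $a_j$ are uniform in $j$, so the maps are smooth, and (i) follows.

If $j\in I_k$ and $w_j(z)>0$, then $j\in\Lambda(z)$ and $t_k(z')=z'_j-\frac12\|z'\|^2$ for $z'$ near $z$. This proves (ii). Assertion (iii) follows from Lemma 3.2(ii). ∎

Put $F(z)=S(z)-z$, so that $\delta\le\|F\|\le2$ on $K$. Let $L\ge1$ bound $\|DF\|$ and the $\|\nabla W_k\|$ on $K$. For $M\in\mathbb R$ define

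$$h_M(x,y)=\langle F(y),x-y\rangle+M\|x-y\|^2 .$$

Terms like the first one appear in [5]. The idea of adding many copies with graded values of $M$, so that the error is a harmonic sum, comes from [3].

**Lemma 3.4.** *There are $\kappa_0,\kappa_1>0$ with the following property. If $M\in\mathbb R$ and the gap of $h_M$ at $(x,y)\in K\times K$ is at most $\eta=\delta^2/(2+2|M|)$, then*

$$|h_M(x,y)|\le\frac{\kappa_1}{1+|M|}.$$

*If moreover $|M|\le1$, then $\|x-y\|^2\ge\kappa_0$.*

*Proof.* Write $w=x-y$ and $F=F(y)$. Then

$$\nabla_xh_M=F+2Mw,\qquad\nabla_yh_M=DF(y)^*w-F-2Mw.$$

Testing the gap with $x'=y$ and with $y'=x$ gives

$$-\eta\le\langle F,w\rangle+2M\|w\|^2\le L\|w\|^2+\eta .$$

If $|M|\ge L$, it follows that $|M|\|w\|^2\le2\|w\|+1/|M|$. Hence $\|w\|\le3/|M|$ and $|h_M|\le15/|M|$. If $|M|<L$, then $|h_M|\le4+4L$. This proves the first assertion.

Testing with $y'=S(y)$ gives

$$\|F\|^2-(2|M|+L)\|w\|\|F\|\le\eta\le\tfrac12\|F\|^2 .$$

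For $|M|\le1$ we obtain $\|w\|\ge\delta/(2L+4)$. ∎

We call a function of two variables a *kernel* if it has the form $\langle\alpha(p),\beta(q)\rangle$, where $\alpha$ and $\beta$ are bounded maps into a separable Hilbert space. Finite sums of kernels are kernels.

**Proposition 3.5.** *There are finite powers $P_0,Q_0$ of $K$ and a smooth function $g$ such that $\inf_{P_0\times Q_0}\gamma_g>0$. The restriction of $g$ to $P_0\times Q_0$ is a kernel.*

*Proof.* For a positive integer $R$, $|\tau|\le1$ and $\mathbf x,\mathbf y\in K^{2R+1}$, put

$$\Psi(\tau;\mathbf x,\mathbf y)=\frac1R\sum_{\nu=-R}^Rh_{R\tau-\nu}(x_\nu,y_\nu).$$

Then $\partial_\tau\Psi=\sum_\nu\|x_\nu-y_\nu\|^2\ge0$. If the gap of $\Psi(\tau;\cdot,\cdot)$ at $(\mathbf x,\mathbf y)$ is at most $\eta_R=\delta^2/(R(2+4R))$, Lemma 3.4 applies to every summand. At least one of the numbers $|R\tau-\nu|$ is at most $1$, and at most two of them lie in each interval $[i,i+1)$. In that case, therefore,

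$$\partial_\tau\Psi\ge\kappa_0,\qquad|\Psi|\le\beta_R:=\frac{2\kappa_1}R\sum_{i=1}^{2R+1}\frac1i. \tag{1}$$

Fix $R$ with $12L\beta_R\le\kappa_0\delta^2/2$. Then fix $\sigma\in(0,1)$ with $\sigma\sup|\Psi|\le\beta_R$.

Let $p=(z,\mathbf x^0,\mathbf x^1,\mathbf x^2)$, with $z\in K$, and $q=(\mathbf y^0,\mathbf y^1,\mathbf y^2)$. Define

$$g(p,q)=\sum_{k=0}^2W_k(z)^2\,\Psi_k,\qquad\Psi_k=\Psi(t_k(z);\mathbf x^k,\mathbf y^k).$$

The same formula defines a smooth function on the ambient space. Expanding the inner products and squared norms writes $g$ as a finite sum of kernels.

Let $\gamma_k$ be the gap of $\Psi(t_k(z);\cdot,\cdot)$ at $(\mathbf x^k,\mathbf y^k)$. Then

$$\gamma_g(p,q)=\sup_{z'\in K}\langle\nabla_zg,z'-z\rangle+\sum_kW_k(z)^2\gamma_k .$$

Suppose that $\gamma_g(p,q)\le\sigma^2\eta_R$. Then (1) holds for every $k$ with $W_k(z)\ge\sigma$. By the choice of $\sigma$, we have $W_k|\Psi_k|\le\beta_R$ for all $k$. Consequently

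$$\nabla_zg=\sum_kW_k^2\,\partial_\tau\Psi_k\,\nabla t_k+E,\qquad\|E\|=\Big\|\sum_k2W_k\Psi_k\nabla W_k\Big\|\le6L\beta_R .$$

The coefficients $W_k^2\partial_\tau\Psi_k$ are nonnegative. Their sum $\lambda$ is at least $\kappa_0$, since some $W_k$ equals $1$. By Lemma 3.3(ii), $\nabla_zg=\lambda(v-z)+E$ for some $v\in\operatorname{co}\{e_j:j\in\Lambda(z)\}$. Taking $z'=v$ and using Lemma 3.2(ii), we get

$$\gamma_g(p,q)\ge\kappa_0\delta^2-12L\beta_R\ge\kappa_0\delta^2/2 .$$

Thus $\gamma_g\ge\min\{\sigma^2\eta_R,\kappa_0\delta^2/2\}$ on $P_0\times Q_0$. ∎

To pass to other sets we use a penalty. Write $d_P$ for the distance to $P$.

**Lemma 3.6.** *Let $g$ be smooth with bounded support, and suppose that $\gamma_g\ge\gamma_0>0$ on $P\times Q$. For large $N$, the smooth function $G=g-\frac N2d_P^2+\frac N2d_Q^2$ has the following properties:*

*(i) its gap is at least $\gamma_0/2$ on $P'\times Q'$ for all closed bounded convex $P'\supseteq P$ and $Q'\supseteq Q$;*

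*(ii) $\inf\|\nabla G\|>0$ on $H_1\times H_2$.*

*Proof.* Let $L'$ bound both $\|\nabla g\|$ and the Lipschitz constant of $\nabla g$, and let $D>0$ bound the diameters of $P$ and $Q$. For arbitrary $(p,q)$, let $(\bar p,\bar q)$ be its projection onto $P\times Q$ and $d$ its distance from that set. Put

$$\Gamma=\sup_{p'\in P}\langle\nabla_pG(p,q),p'-p\rangle+\sup_{q'\in Q}\langle\nabla_qG(p,q),q-q'\rangle .$$

We have $\nabla_pG=\nabla_pg-N(p-\bar p)$ and $\langle p-\bar p,p'-\bar p\rangle\le0$ for $p'\in P$. Hence

$$\langle\nabla_pG(p,q),p'-p\rangle\ge\langle\nabla_pg(\bar p,\bar q),p'-\bar p\rangle-L'(D+1)d+N\|p-\bar p\|^2 .$$

Adding the corresponding inequality for $q$ gives

$$\Gamma\ge\gamma_0-2L'(D+1)d+Nd^2\ge\gamma_0/2+2d,$$

provided that $N$ is large, independently of $d$. This proves (i). Since $\Gamma\le2(D+d)\|\nabla G\|$, it also proves (ii). ∎

The assumption of bounded support is harmless: one can multiply $g$ by a smooth cutoff equal to $1$ near $P\times Q$.

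*Proof of Theorem 3.1.* Suppose that neither set is norm compact. Then $P$ contains a sequence $p_j$ converging weakly to some $p_*\in P$ with $\inf_j\|p_j-p_*\|>0$. Passing to a subsequence, we may assume that $v_j=p_j-p_*$ satisfies

$$\sum_{i\ne j}|\langle v_i,v_j\rangle|\le\tfrac12\inf_j\|v_j\|^2 .$$

Then $Je_j=v_j$ defines an isomorphic embedding of $\ell^2$ with $p_*+J(K)\subseteq P$. Splitting the indices into $r$ infinite classes and dividing by $r$ embeds $K^r$ linearly in $K$. Thus $P_0$ is mapped into $P$ by a continuous affine map with a continuous affine left inverse, and the same holds for $Q_0$ and $Q$.

Compose the function of Proposition 3.5 with these left inverses. Its gap on the product of the two images is unchanged. Lemma 3.6(i) now gives a smooth function whose gap is bounded away from zero on $P\times Q$.

For the converse we use the saddle point theorem of Rabinowitz in the following form [19, Theorems 2.9 and 2.11]. Let $E\neq\{0\}$ be finite dimensional, and let a $C^1$ function on $H_1\times E$ be bounded below on $H_1\times\{0\}$ and tend to $-\infty$ at infinity on $\{0\}\times E$. Then the infimum of the norm of its gradient is zero.

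By symmetry, let $Q$ be compact, and suppose that $\inf\gamma_g>0$. Since $\nabla g$ is bounded on $P\times Q$, the infimum stays positive when $Q$ is replaced by the convex hull of a sufficiently fine finite net. We may therefore replace $H_2$ by a nonzero finite-dimensional subspace. The function $-G$ of Lemma 3.6 then satisfies the hypotheses just quoted, contradicting part (ii) of that lemma. ∎

For saddles with infinitely many directions of each sign, the classical theorem [2] requires a compact perturbation of the quadratic part. Uniform smoothness cannot replace this requirement, even if only approximate critical points are wanted.

**Corollary 3.7.** *There is a function on $\ell^2\times\ell^2$ that equals $\|q\|^2-\|p\|^2$ outside the unit ball, and whose gradient is Lipschitz and bounded away from zero.*

*Proof.* Take $G$ from Proposition 3.5 and Lemma 3.6. Write $\frac2NG=\|q\|^2-\|p\|^2+h$. The function $h$ has bounded gradient. Multiply $h$ by $\zeta(\cdot/r)$, where the smooth cutoff $\zeta$ equals $1$ on the ball of radius $1/2$ and $0$ outside the unit ball. The gradient of this product is bounded independently of $r\ge1$.

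Inside the ball of radius $r/2$ nothing has changed. Outside it, the gradient of the quadratic part has norm at least $r$. For large $r$ the new function therefore has gradient bounded away from zero, and rescaling completes the proof. ∎

## 4. Necessary Conditions for Weak Equilibria

We need three scalar games. The first shows that a common payoff does not ensure an exact equilibrium.

**Example 4.1.** Two players choose $x$ and $y$ in the unit ball of $L^2(0,1)$, and both maximize

$$U_0(x,y)=\int_0^1\big(s\,x(s)y(s)+a(s)(x(s)+y(s))\big)\,ds,\qquad a(s)=\frac{1-s}2 .$$

This game becomes bilinear when a constant coordinate $1$ is adjoined to each strategy. We show that it has no Nash equilibrium.

At an equilibrium, $sy+a=\lambda x$ and $sx+a=\mu y$ for some $\lambda,\mu\ge0$, and $\|x\|=1$ if $\lambda>0$. By symmetry assume $\mu\le\lambda$, and put $r=\sqrt{\lambda\mu}\ge\mu$. Eliminating $y$ gives

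$$x(s)=\frac{\mu+s}{r+s}\cdot\frac{a(s)}{r-s}\quad\text{a.e.}$$

If $r<1$, this function is not square integrable to the right of $r$. If $r\ge1$, then $\lambda>0$ but $0\le x\le1/2$. Both cases are impossible.

The other two games are obtained from the next lemma.

**Lemma 4.2.** *Let $P_1,\dots,P_r$ be nonempty bounded convex subsets of Hilbert spaces. Let $U_1,\dots,U_r$ be Lipschitz payoffs on their product, each a finite sum of kernels in two distinct variables, with $U_i+\|p_i\|^2$ concave in $p_i$. Suppose that this game has no $\varepsilon$-Nash equilibrium for some $\varepsilon>0$. Then some $r$-player game with bilinear real payoffs has the same property. If every $U_i$ is $U$ or $-U$ for one function $U$, the new payoffs can be chosen with the same pattern of signs.*

*Proof.* Fix representations of the payoffs by kernels, using a single representation of $U$ in the last case. Let $\alpha_i(p_i)$ be the direct sum of all the maps of $p_i$ that occur. The closed convex hull $X_i$ of $\alpha_i(P_i)$ is weakly compact, and every kernel becomes a bounded bilinear form in the new variables. This defines the new game.

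Suppose that it has an $\varepsilon$-Nash equilibrium, where $0<\varepsilon<1$. Its payoffs are norm Lipschitz, so it has a $2\varepsilon$-Nash equilibrium in $\prod_i\operatorname{co}\alpha_i(P_i)$. Hence there are independent random points $\xi_i\in P_i$, each taking finitely many values, such that

$$\mathbb E\,U_i(p_i,\xi_{-i})\le\mathbb E\,U_i(\xi)+2\varepsilon\quad\text{for all }i\text{ and }p_i\in P_i. \tag{2}$$

Take $p_i=\mathbb E\xi_i$. Jensen's inequality for $U_i+\|p_i\|^2$ then gives $\mathbb E\|\xi_i-\mathbb E\xi_i\|^2\le2\varepsilon$. By (2) and the Lipschitz property, $\mathbb E\xi$ is an $O(\sqrt\varepsilon)$-Nash equilibrium of the original game. This is impossible for small $\varepsilon$. ∎

**Proposition 4.3.** *For some $\varepsilon>0$, there are games of the following types with bilinear real payoffs and no $\varepsilon$-Nash equilibrium:*

*(i) a two-player game;*

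*(ii) a four-player game with payoffs of the form $(U,U,-U,-U)$.*

*Proof.* (i) Consider the imitation game (compare [13]) on $K\times K$ with

$$U_1=-\|p-q\|^2,\qquad U_2=-\|q-S(p)\|^2 .$$

At an $\varepsilon$-Nash equilibrium we would have $\delta\le\|p-S(p)\|\le2\sqrt\varepsilon$. Hence Lemma 4.2 applies.

(ii) Take $g$ from Proposition 3.5. Let $L'$ be the Lipschitz constant of $\nabla g$ on $P_0\times Q_0$, let $D$ be the diameter of this set, and put $N=1+L'/2$. For $p,p'\in P_0$ and $q,q'\in Q_0$, define

$$U=g(p,q)-N\|p-p'\|^2+N\|q-q'\|^2 .$$

The players choosing $p$ and $p'$ receive $U$, and the other two receive $-U$. The Lipschitz, kernel and concavity assumptions of Lemma 4.2 hold.

Consider an $\varepsilon$-Nash equilibrium with $0<\varepsilon<1$. The deviation $p'\mapsto p$ gives $N\|p-p'\|^2\le\varepsilon$. For $p^*\in P_0$ and $t=\sqrt\varepsilon$, the deviation $p\mapsto p+t(p^*-p)$ gives

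$$t\langle\nabla_pg(p,q),p^*-p\rangle\le\varepsilon+(N+L'/2)t^2D^2+2NtD\|p-p'\|=O(\varepsilon).$$

The same argument applies to $q$, so $\gamma_g(p,q)=O(\sqrt\varepsilon)$. For small $\varepsilon$ this contradicts Proposition 3.5, and Lemma 4.2 completes the proof. ∎

Each of these games excludes only certain multipliers, whereas a weak equilibrium may correspond to any element of $\Delta$. Compactness lets us exclude all of them with one game.

**Lemma 4.4.** *Suppose that for each $u\in\Delta$ there are a bilinear game $f_u$, a number $\varepsilon_u\ge0$ and a weak\* neighborhood $O_u$ of $u$ in $\Delta$ such that $(v_i\circ f_u)_i$ has no $\varepsilon_u$-Nash equilibrium for any $v\in O_u$. Then some bilinear game has no weak $\varepsilon$-equilibrium, where $\varepsilon$ is one of the numbers $\varepsilon_u$.*

*Proof.* Cover $\Delta$ by $O_{u^1},\dots,O_{u^s}$ and put $\varepsilon=\min_l\varepsilon_{u^l}$. Let each player choose a strategy in each of the $s$ games, with outcome $f(x)=\sum_lf_{u^l}(x^l)$. This game is bilinear.

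By Lemma 2.3, a weak $\varepsilon$-equilibrium is an $\varepsilon$-Nash equilibrium of $(v_i\circ f)_i$ for some $v\in\Delta$. Choose $l$ with $v\in O_{u^l}$. Considering deviations in the $l$-th game alone gives a contradiction. ∎

In the two proofs below, the players who are not mentioned have one-point strategy sets.

*Proof of Theorem 2.4, (b)⇒(c).* Suppose that (c) fails, and let $u\in\Delta$. There are $i\ne j$ such that $u_i$ is not a negative multiple of $u_j$. For $n=2$ this is the assumption. For $n\ge3$ it holds because three nonzero functionals cannot be pairwise negative multiples of one another.

Hence some $z\in Z$ satisfies $u_i(z)>0$ and $u_j(z)>0$. Let players $i$ and $j$ play $f_u=U_0z$, with $U_0$ from Example 4.1. Lemma 4.4 applies with $\varepsilon_u=0$ and $O_u=\{v\in\Delta:v_i(z)>0,\ v_j(z)>0\}$. Thus (b) fails. ∎

*Proof of Theorem 2.5, (b)⇒(c).* Suppose that (c) fails, and let $u\in\Delta$.

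If two components $u_i,u_j$ are linearly independent, choose $z,z'\in Z$ with $u_i(z)=u_j(z')=1$ and $u_i(z')=u_j(z)=0$. Let these players play $f_u=U_1z+U_2z'$, where $U_1,U_2$ are the bilinear payoffs of Proposition 4.3(i).

Otherwise $u_i=\lambda_iu_1$ with $\lambda_i\ne0$ for all $i$. Since (c) fails for both $u_1$ and $-u_1$, at least two of the $\lambda_i$ are positive and at least two are negative. Let two players of each sign play $f_u=Uz$, where $u_1(z)=1$ and $U$ is the bilinear payoff of Proposition 4.3(ii).

In either case $(u_i\circ f_u)_i$ has no $3\varepsilon_u$-Nash equilibrium for some $\varepsilon_u>0$. The function $f_u$ is a combination of finitely many vectors with bounded coefficients. Therefore

$$\sup_{i,x}|(v_i-u_i)(f_u(x))|\le\varepsilon_u$$

for all $v$ in a weak\* neighborhood $O_u$ of $u$. For such $v$ there is no $\varepsilon_u$-Nash equilibrium. By Lemma 4.4, (b) fails. ∎

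## 5. Applications to Cone-Saddle Points

Let $C$ and $D$ be proper convex cones in $Z$ with nonempty interior. A *weak $(C,D)$-saddle point* is a weak equilibrium for $C_1=C$ and $C_2=-D$: the first player maximizes with respect to $C$ and the second minimizes with respect to $D$. The theorem of [4] is the case $C=D$.

**Corollary 5.1.** *Every admissible game has a weak $(C,D)$-saddle point if and only if*

$$\operatorname{int}C\cap(-\operatorname{int}D)=\emptyset. \tag{3}$$

*Every bounded admissible game has approximate weak $(C,D)$-saddle points of every accuracy if and only if (3) holds or $\operatorname{int}C\cap\operatorname{int}D=\emptyset$.*

*Proof.* By separation, the two conditions are equivalent to $C^*\cap D^*\ne\{0\}$ and $C^*\cap(-D^*)\ne\{0\}$, respectively. Apply Theorems 2.4 and 2.5. ∎

Now keep a single cone $C$, but split the maximizing variable into $r\ge1$ blocks and the minimizing variable into $s\ge1$ blocks. Both the hypotheses and the saddle point conditions are imposed one block at a time. Thus $r$ of the cones $C_i$ equal $C$ and $s$ of them equal $-C$.

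**Corollary 5.2.** *Every admissible game has a blockwise weak $C$-saddle point if and only if $r=s=1$. Every bounded admissible game has approximate blockwise weak $C$-saddle points of every accuracy if and only if $\min\{r,s\}=1$.*

*Proof.* We have $C^*\ne\{0\}$ and $C^*\cap(-C^*)=\{0\}$. Hence condition (c) of Theorem 2.4 means $r=s=1$, and condition (c) of Theorem 2.5 means $\min\{r,s\}=1$. ∎

Finally, the classification covers classes of scalar games defined by linear relations among the payoffs.

**Corollary 5.3.** *Let $Z\subseteq\mathbb R^n$ be a subspace on which no coordinate vanishes identically. Consider games on compact strategy spaces whose payoff vectors lie in $Z$, each payoff being usc and subconcavelike in its player's own variable.*

*(i) All these games have Nash equilibria if and only if $n=2$ and $Z$ is spanned by a vector with coordinates of opposite signs.*

*(ii) All the bounded ones have $\varepsilon$-Nash equilibria for every $\varepsilon>0$ if and only if $Z$ is spanned by a vector with at most one negative coordinate.*

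*Proof.* Take $C_i=\{z\in Z:z_i\ge0\}$. Its dual cone is the ray generated by the $i$-th coordinate functional. The assertions follow from Theorems 2.4 and 2.5. ∎
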